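\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hl}{\hat{\ell}}

\title{Turing-Universal Learners from a Variance Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner obeys a \emph{scaling law} on a distribution if its test error on $n$ samples is eventually at most $Cn^{-\alpha}$. \citet{nakkiran} showed that one fixed algorithm matches every scaling law with $\alpha<1/2$, on every distribution, of every learner within a given time bound. His proof rests on Hoeffding's lemma and a sub-Gaussian maximal inequality.

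We prove the theorem without either tool. The statistical argument becomes a single line, which uses only the mean and variance of a binomial variable. Reweighting that line extends the result to all $\alpha<1$. We also make explicit how the runtime must be counted.
\end{abstract}

\section{Introduction}

In supervised classification, a learner turns $n$ independent labeled examples from a distribution $\cD$ into a predictor. Its \emph{learning curve} $G(n)$ is the expected test error of that predictor. One might expect the fastest-decaying curve to require a different learner for each $\cD$. \citet{nakkiran} showed that asymptotically it does not. His \emph{Turing-universal learner} $\cA_T^*$ trains the first $K$ Turing machines, for $T(n)$ steps each, on $99\%$ of the data. It keeps the predictor that does best on the other $1\%$. Since $K=K(n)$ tends to infinity, every fixed competitor is eventually tried.

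This note gives a shorter and more elementary proof of his theorem. If a time-$T$ competitor has learning curve $G$, we show that the curve $G^*$ of $\cA_T^*$ satisfies
\begin{equation}\label{eqn:intro}
G^*(n)\le G(\lceil 0.99n\rceil)+8\sqrt{K/n}
\qquad\text{for all large } n.
\end{equation}
With his choice $K=\lfloor\log n\rfloor$, the remainder is $\tO(n^{-1/2})$, as the theorem requires. With $K=\lfloor\log\log n\rfloor$, we also get the explicit bound displayed in his introduction, with the constant $8$ in place of $15$.

\paragraph{Proof Overview.}
Let $\ell_i$ be the true error of the $i$-th candidate, and $\hl_i$ its error on the $m$ holdout points. Each $\hl_i$ estimates $\ell_i$ without bias, and with mean squared error at most $1/(4m)$. If $k$ is the competitor and $j$ is the winner, then
\[
\E\ell_j-\E\ell_k
=\E[\ell_j-\hl_k]
\le\E[\ell_j-\hl_j]
\le\Big(\sum_{i\le K}\E(\ell_i-\hl_i)^2\Big)^{1/2}
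\le\sqrt{\frac{K}{4m}}.
\]
Substituting $m=\lfloor 0.01n\rfloor$ gives \eqref{eqn:intro}.

\paragraph{Remarks on the Original Proof.}
The original proof has four steps. It quotes the sub-Gaussianity of Bernoulli averages. It bounds the largest two-sided estimation error by optimizing a moment generating function bound. It compares the winner with the best candidate, whose index is random, through a four-term decomposition. Finally, it exchanges a minimum with an expectation.

Two observations replace these steps. First, the theorem concerns a \emph{fixed} competitor, whose estimation error has mean zero and drops out. Second, the time budget already keeps $K$ polylogarithmic. Exponential moments serve only to improve $\sqrt K$ to $\sqrt{\log K}$, which makes no difference to an $\tO(n^{-1/2})$ remainder.

\paragraph{Limitations.}
For a given $K$, our remainder grows as $\sqrt K$, while that of Nakkiran's intermediate Lemma~1 grows as $\sqrt{\log K}$. We bypass that lemma and do not reprove it. The learner also remains impractical: it does not try the $k$-th machine before $n\ge e^k$.

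\paragraph{Remarks on Runtime.}
The original paper asserts the runtime $\tO(T(n))$ without an analysis, and one point needs care. Scoring a time-$T(n)$ predictor on $0.01n$ points can take order $nT(n)$ steps. One can either charge $T(n)$ for the whole scoring pass, as the original claim implicitly does, or count every step and leave the selection to the output predictor. We prove the runtime bound in both senses.

The second option departs from Nakkiran's notational convention that a predictor is no slower than its learner. If one keeps that convention and also counts every step, the original argument does not give the bound. In fact, the statement is then false in a natural input model (Proposition~\ref{prop:time}). That counterexample plays no part in the proof of the theorem.

\paragraph{Related Works.}
The algorithm and the theorem are due to \citet{nakkiran}, whose proof is the only earlier one we know. Enumerating and testing programs is the idea of \citet{levin}, which \citet{goldreich} used to obtain time-optimal PAC learners. \citet{goel} describe enumeration with validation as folklore, and also point out that a fast learner can output a slow predictor.

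The probability we use is classical. Variance bounds on expected maxima appear in \citet{aven}. \citet[Theorem~3]{jiao} bound the bias of a selected estimate by second moments, and recall the device of bounding one term by a sum of powers. Our contribution is to notice that this device suffices for the whole theorem. \citet{blanchard} give a short analysis of holdout selection, which also begins by comparing with one fixed candidate, and then applies Bernstein's inequality and a union bound. Fast holdout rates like that of our Lemma~\ref{lem:fast} are known from such arguments. The diagonalization in Proposition~\ref{prop:time} is in the style of \citet{gold}.

\section{Formal Statements}

\subsection{Definitions}

We use the setting of \citet{nakkiran}. Let $\cD$ be a distribution on a classification domain $\cX\times\cY$. The test error of $f:\cX\to\cY$ is $\cL_\cD(f):=\Pr_{(x,y)\sim\cD}[f(x)\ne y]$. A \emph{learner} $\cA$ is a Turing machine that maps a list of samples to the code of a predictor. Its learning curve is
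\[
G_{\cA,\cD}(n):=\E_{Z\sim\cD^n}\,\cL_\cD(\cA(Z)).
\]
A \emph{time bound} is a time-constructible function $T$, taken as usual to be nondecreasing with $T(n)\ge n$. The domain is assumed to be efficiently encoded: storing a sample, passing it to a subroutine, and comparing two labels each take polylogarithmic time. The notation $\tO$ hides polylogarithmic factors, and logarithms are natural.

List the Turing machines as $M_1,M_2,\dots$, shortest code first, and fix a default label $y_0$. To \emph{clock} a predictor at $t$ steps is to make it answer $y_0$ whenever it has not produced a label within $t$ steps. A missing or malformed predictor stands for the constant $y_0$.

\subsection{Statements}

Let $K=K(n)$ be either $\lfloor\log n\rfloor$ or $\lfloor\log\log n\rfloor$. Algorithm~\ref{alg} is Nakkiran's learner, with the rounding and clocks written out. For $n<100$ it returns the constant $y_0$. We write $G^*$ for its learning curve on $\cD$.

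\begin{algorithm}[h]
\caption{The learner $\cA_T^*$, on a list $Z$ of $n\ge100$ samples}\label{alg}
\begin{algorithmic}[1]
\State Let $Z_{tr}$ be the first $\lceil0.99n\rceil$ samples, and $Z_{te}$ the remaining $m=\lfloor0.01n\rfloor$.
\For{$i=1,\dots,K$}
\State Run $M_i$ on $Z_{tr}$ for $T(n)$ steps. Let $f_i$ be its output, clocked at $T(n)$ steps.
\State Let $\hl_i$ be the fraction of $Z_{te}$ that $f_i$ misclassifies.
\EndFor
\State \Return $f_j$, where $j$ is the first index minimizing $\hl_j$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Selection]\label{lem:main}
For every distribution $\cD$, every $n\ge100$ and every fixed $k\le K$,
\[
G^*(n)\le\E\,\cL_\cD(f_k)+\sqrt{\frac{K}{4m}}.
\]
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\begin{remark}
The proof does not need bounded losses. If the loss of each candidate on a fresh sample has variance at most $\sigma^2$, it gives the remainder $\sigma\sqrt{K/m}$.
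\end{remark}

Taking $k$ to be the index of the competitor gives the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{nakkiran}}]\label{thm:main}
Fix a time bound $T$ and a domain $\cX\times\cY$. Let $M^*$ be any learner such that both it and its predictors run in time $T(n)$, and let $\cD$ be any distribution on $\cX\times\cY$. Suppose that $\alpha>0$ and that $G_{M^*,\cD}(n)\le Cn^{-\alpha}$ for all $n\ge N_0$. Then there is an $N_1$ such that, for all $n\ge N_1$,
\begin{equation}\label{eqn:main}
G^*(n)\le C(0.99n)^{-\alpha}+\tO(n^{-1/2}).
\end{equation}
The remainder is at most $8\sqrt{K/n}$. If $\alpha<1/2$, then
\[
G^*(n)\le1.01\,Cn^{-\alpha}+o(n^{-\alpha}).
\]
The learner $\cA_T^*$ runs in time $\tO(T(n))$, in each of the following senses:
\begin{enumerate}
\item[(a)] as written, when scoring one predictor on $Z_{te}$ is charged $T(n)$ steps;
\item[(b)] with every step counted, in an implementation that outputs a slower program for the same function $f_j$.
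\end{enumerate}
\end{theorem}

If $M^*=M_k$ and $K=\lfloor\log n\rfloor$, any $N_1\ge\max(100,\,N_0/0.99,\,e^k)$ will do.

An accurate predictor has a holdout error of small variance. Using this in the same calculation gives a variant of Lemma~\ref{lem:main} that doubles the range of exponents.

\begin{lemma}[Selection with Small Errors]\label{lem:fast}
In the setting of Lemma~\ref{lem:main},
\[
\sqrt{G^*(n)}\le\sqrt{\E\,\cL_\cD(f_k)}+\sqrt{K/m}.
\]
Hence, in Theorem~\ref{thm:main}, $G^*(n)\le C(0.99n)^{-\alpha}+o(n^{-\alpha})$ for every $\alpha<1$.
\end{lemma}

Finally, we show that some convention like (a) or (b) is needed. In the \emph{digit model}, $\cY=\{0,1\}$ and $\cX$ consists of infinite binary sequences, such as expansions of real numbers. Each input has its own read-only tape, so reaching its $t$-th digit takes $t$ steps on that tape. Samples are stored and passed by reference at unit cost, so Theorem~\ref{thm:main} applies.

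\begin{proposition}[Cost of Validation]\label{prop:time}
In the digit model there is a time bound $T(n)=\tO(n)$ with the following property. No learner satisfies \eqref{eqn:main} for all $M^*$ and $\cD$ while both it and its predictors run in time $\tO(T(n))$ with every step counted.
\end{proposition}

\section{Conclusions}

The Turing-universal learner compares so few candidates that a variance calculation accounts for its scaling law, and does so for all exponents below $1$. The part that needs more care is the cost of evaluating those candidates. \emph{On which infinite domains can a universal learner train and predict with only polylogarithmic slowdown?}

\appendix

\section{Proofs}\label{app:proofs}

Section~\ref{app:main} is the entire proof of the main theorem. The other two sections prove the side results.

\subsection{Proofs of Lemma~\ref{lem:main} and Theorem~\ref{thm:main}}\label{app:main}

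\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $\ell_i:=\cL_\cD(f_i)$, so that $G^*(n)=\E\ell_j$. Given $Z_{tr}$, the count $m\hl_i$ is binomial with parameters $m$ and $\ell_i$. Thus $\hl_i$ has conditional mean $\ell_i$ and conditional variance $\ell_i(1-\ell_i)/m\le1/(4m)$. Therefore
\begin{equation}\label{eqn:line}
\E\ell_j-\E\ell_k
=\E[\ell_j-\hl_k]
\le\E[\ell_j-\hl_j]
\le\Big(\sum_{i\le K}\E(\ell_i-\hl_i)^2\Big)^{1/2}
\le\sqrt{\frac{K}{4m}}.
\end{equation}
The first inequality holds by the choice of $j$. The second holds because $\E X\le(\E X^2)^{1/2}$ and, pointwise, $(\ell_j-\hl_j)^2\le\sum_i(\ell_i-\hl_i)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $M^*=M_k$, and take $n\ge\max(100,N_0/0.99)$ with $K(n)\ge k$. Neither clock interrupts $M_k$ or its predictor, so
\[
\E\ell_k=G_{M^*,\cD}(\lceil0.99n\rceil)\le C(0.99n)^{-\alpha}.
\]
Since $m\ge n/200$, Lemma~\ref{lem:main} gives \eqref{eqn:main} with remainder $\sqrt{50K/n}\le8\sqrt{K/n}$. If $\alpha<1/2$, this remainder is $o(n^{-\alpha})$, and $0.99^{-\alpha}<0.99^{-1/2}<1.01$.

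For (a), recall that a universal machine simulates $t$ steps of an $s$-bit program in time $\mathrm{poly}(s)\,t\log t$, by the method of \citet{hennie}. So each of the $K\le\log n$ iterations costs $\tO(T(n))$. For (b), output the program ``on input $x$, run Algorithm~\ref{alg} on $Z$ and answer $f_j(x)$,'' with $Z$ stored in it. It computes $f_j$, and writing it takes time $\tO(n)\le\tO(T(n))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fast}}

\begin{proof}
Let $W_i:=(\ell_i-\hl_i)/\sqrt{\ell_i}$. If $\ell_i=0$, then $\hl_i=0$ almost surely, and we set $W_i:=0$. The binomial variance gives $\E W_i^2\le1/m$. By the first two steps of \eqref{eqn:line} and Cauchy--Schwarz,
\[
\E\ell_j-\E\ell_k
\le\E\big[\sqrt{\ell_j}\,W_j\big]
\le\Big(\E\ell_j\cdot\sum_{i\le K}\E W_i^2\Big)^{1/2}
\le\sqrt{\E\ell_j}\,\sqrt{K/m}.
\]
The first claim is trivial if $\E\ell_j=0$. Otherwise, divide by $\sqrt{\E\ell_j}+\sqrt{\E\ell_k}$. The second claim follows by squaring, since $\sqrt{K/m}=o(n^{-\alpha/2})$ for $\alpha<1$.
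\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}

\begin{proof}
Let $R=\{2,4,8,\dots\}$. For $r\in R$ and $y\in\{0,1\}$, let $x_{r,y}$ be the sequence with ones exactly at positions $r^{10}$ and $r^{20}+y$. For $F\subseteq R$, let $\cD_F$ put
\begin{itemize}
\item mass $r^{-4}$ on $(x_{r,1},1)$ for each $r\in R$;
\item mass $r^{-2}$ on $(x_{r,0},0)$ for each $r\in F$;
\item the remaining mass, at least $1-\frac1{15}-\frac13=\frac35$, on the zero sequence with label $0$.
\end{itemize}

We use two competitors, $B_0$ and $B_1$. On $n$ samples, $B_c$ outputs a predictor that reads $n$ digits. It answers $0$ if it sees no ones, $c$ if it sees exactly one, and otherwise the parity of the position of the second one. Both learners and their predictors run within some time bound $T(n)=\tO(n)$. On every $\cD_F$, the predictor of $B_0$ errs only on points $x_{r,1}$ with $r^{20}\ge n$, so its error is $\cO(n^{-1/5})$. If $F$ is finite and $n$ is large, that of $B_1$ errs only on points $x_{r,1}$ with $r^{10}>n$, so its error is $\cO(n^{-2/5})$.

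Suppose a learner $\cA$ matches both rates, and trains and predicts in time $\tO(n)$. Let $\pi_F(r)$ be the probability that its predictor answers $1$ on $x_{r,1}$, after training on $n=r^{11}$ samples from $\cD_F$. For large $r$ the predictor cannot reach position $r^{20}$, so it gives the same answer on $x_{r,0}$. We make three observations.
\begin{enumerate}
\item[(i)] If $F$ is finite, then $r^{-4}(1-\pi_F(r))\le G_{\cA,\cD_F}(r^{11})=\cO(r^{-4.4})$. So $\pi_F(r)\to1$.

\item[(ii)] If $F$ is infinite and $r\in F$ is large, then $r^{-2}\pi_F(r)\le G_{\cA,\cD_F}(r^{11})=\cO(r^{-2.2})$. So $\pi_F(r)\to0$ along $F$.

\item[(iii)] If $F$ and $F'$ have the same elements below $r$, then $|\pi_F(r)-\pi_{F'}(r)|\le\tO(1/r)$, uniformly in $F$ and $F'$.
\end{enumerate}

To prove (iii), call the label and first $r^{10}-1$ digits of a sample its \emph{head}, and the rest its \emph{tail}. Heads have the same law under $\cD_F$ and $\cD_{F'}$. Given the head, so do tails, unless the head is all zero. In that case the tail is all zero, under either distribution, with probability at least $1-\frac53\cdot\frac43r^{-2}\ge1-3r^{-2}$. Run the two experiments on shared heads. Draw each pair of tails when it is first reached, coupled to differ with probability at most $3r^{-2}$. Training and one prediction together reach only $\tO(r^{11})/r^{10}=\tO(r)$ tails. So the runs diverge with probability $\tO(1/r)$.

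By (i), we can choose $r_1<r_2<\cdots$ in $R$ with $\pi_{\{r_1,\dots,r_{s-1}\}}(r_s)\ge1/2$ for every $s$. Let $F=\{r_1,r_2,\dots\}$. Then (iii) gives $\pi_F(r_s)\ge1/2-o(1)$, which contradicts (ii).
\end{proof}

\end{document}
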